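# A SHORT COMPLEXITY PROOF FOR DEEP CUTS ALONG THE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga and Cardia recenter a polytope after a deep cut by following a central path, and they bound the complexity of the resulting cutting plane method. We give a short, self-contained proof of their theorem, for the same short step algorithm with the same parameters. Suppose that a convex subset of the unit box in $\mathbb R^m$ is given by a separation oracle and contains a ball of radius $\varepsilon$. Then the method finds a point of this set after $O(m^2\varepsilon^{-2}\log(1/\varepsilon))$ cuts and Newton steps in total. The proof makes no use of exact analytic centers or exact central points. It follows one function, the barrier minus the logarithm of the path parameter, which grows by a constant at each short step by the inequality of arithmetic and geometric means.

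## 1. Introduction

Let

$$\Omega=\{y\in\mathbb R^m \mid a_i^Ty\le c_i,\ i=1,\dots,n\}$$

be a bounded polytope with non-empty interior, and let $y^0$ be close to its analytic center. A cut $a^Ty\le K$ with $K\le a^Ty^0$ leaves the polytope

$$\tilde\Omega=\{y\in\Omega\mid a^Ty\le K\},$$

which may be far from $y^0$. An analytic center cutting plane method must now find an approximate center of $\tilde\Omega$, where the oracle will be called next. Its cost is measured by the number of cuts and by the number of Newton steps spent in recentering.

Analytic centers go back to Sonnevend [12]. Building on an estimate of Nesterov [9], Goffin, Luo and Ye [4] proved that $O^*(m^2/\varepsilon^2)$ central cuts suffice to find a point in a convex subset of the unit box that contains a ball of radius $\varepsilon$. Their symbol $O^*$ suppresses logarithmic factors (see also [1, Sec. 1]). Goffin and Vial [5] treated deep cuts with a primal projective algorithm. Gonzaga and Cardia [7] proposed instead to follow the central path for minimizing $a^Ty$ over $\Omega$. Their main result [7, Theorem 6.4], stated in the notation of [4], is that a short step version of this method needs $O^*(m^2/\varepsilon^2)$ cuts and $O^*(m^2\varepsilon^{-2}\log(1/\varepsilon))$ Newton steps.

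The proof in [7] shows that each short step increases the barrier $p$ of $\Omega$ by a constant. For this it must keep the iterates away from the exact analytic center, and it compares them with exact central points through four estimates from a companion report [6]. The two complexity bounds are then obtained by quoting the analysis of [9, 4].

We follow the function

$$V(y,\mu)=p(y)-\log\mu,$$

where $\mu$ is the path parameter. If a short step reduces $\mu$ by a fraction $\theta$, then $-\log\mu$ gains at least $\theta$, and $p$ gains at least $0.009/\theta-0.01$. The sum exceeds $1/6$ for every $\theta$. Moreover, the final value of $V$ is exactly the barrier of $\tilde\Omega$ at the next test point. The gains therefore telescope along the computed points, and a single inequality bounds both the cuts and the Newton steps. The bound on Newton steps comes out with $O$ in place of $O^*$.

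Everything needed is proved below, but several ingredients are not new. Lemma 2.1 collects standard facts on logarithmic barriers. The link (2.3) between central points and cuts underlies Renegar's method [11] and is used in [7], where $V$ is evaluated once, at the end of the path following. Comparing the barrier with its value at the center of the ball, and the determinant argument of Lemma 4.1, come from [9, 4]. Recentering work is also charged to a potential in [5, 7], and recently by Ene and Nguyen [3] for another barrier. A reciprocal relation between the changes in a function and in its path parameter appears in Dvurechensky and Nesterov [2], and in continuous form in Nesterov and Nemirovski [10]. Our contribution is to apply this relation to $V$ and to carry out the whole count on the computed points.

Section 2 contains the facts on barriers, Section 3 analyzes one cut, and Section 4 proves the theorem.

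Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and all constraint normals, including $a$, have norm one. We write $M\succeq M'$ when $M-M'$ is positive semidefinite.

## 2. Barrier function and proximity

For $y\in\operatorname{int}\Omega$, the slacks are $s_i(y)=c_i-a_i^Ty>0$. The barrier, its gradient and its Hessian are

$$p(y)=-\sum_i\log s_i(y),\qquad \nabla p(y)=\sum_i\frac{a_i}{s_i(y)},\qquad H(y)=\sum_i\frac{a_ia_i^T}{s_i(y)^2}.$$

Since $\Omega$ is bounded, $H(y)$ is positive definite. It defines a pair of dual norms,

$$\|h\|_y=(h^TH(y)h)^{1/2},\qquad \|v\|_y^*=(v^TH(y)^{-1}v)^{1/2}.$$

**Proximity.** For $\mu>0$, the function $a^Ty/\mu+p(y)$ has gradient and Newton step

$$g(y,\mu)=a/\mu+\nabla p(y),\qquad h(y,\mu)=-H(y)^{-1}g(y,\mu).$$

The proximities to the central path and to the analytic center are, respectively,

$$\delta(y,\mu)=\|g(y,\mu)\|_y^*=\|h(y,\mu)\|_y,\qquad \delta(y)=\|\nabla p(y)\|_y^*.$$

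These are the dual proximities of [7], written in terms of $y$.

**Displacements.** A displacement $h$ from $y$ produces relative slack changes $d_i=-a_i^Th/s_i(y)$, which satisfy

$$s_i(y+h)=(1+d_i)s_i(y),\qquad \|d\|=\|h\|_y,\qquad \nabla p(y)^Th=-\sum_i d_i. \tag{2.1}$$

In particular, $y+h$ is interior if $\|h\|_y<1$. For $w\in\mathbb R^n$, the inequality $|w^Td|\le\|w\|\,\|h\|_y$ holds for all $h$, and so

$$\Big\|\sum_i w_i\frac{a_i}{s_i(y)}\Big\|_y^*\le\|w\|. \tag{2.2}$$

LEMMA 2.1. *Let $y$ and $z=y+h$ be interior points, and set $\eta=\|h\|_y$. Then*

*(i) $(1-\eta)\|v\|_y^*\le\|v\|_z^*\le(1+\eta)\|v\|_y^*$ for all $v\in\mathbb R^m$;*

*(ii) $\|\nabla p(z)-\nabla p(y)-H(y)h\|_z^*\le\eta^2$;*

*(iii) $(\nabla p(z)-\nabla p(y))^Th\ge\eta^2/(1+\eta)$.*

*Proof.* Item (i) holds because $1-\eta\le s_i(z)/s_i(y)\le1+\eta$ for all $i$. The vector in (ii) equals $\sum_i d_i^2a_i/s_i(z)$, so (2.2) applies. The left side of (iii) equals $\sum_i d_i^2/(1+d_i)$. □

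By (ii), a Newton step squares the proximity: if $\delta(y,\mu)<1$, then $\delta(y+h(y,\mu),\mu)\le\delta(y,\mu)^2$.

LEMMA 2.2. *If $\Omega$ contains a ball of radius $\varepsilon$ and $\delta(y)\le0.1$, then $p(y)\le n(\log(1/\varepsilon)+2/9)$.*

*Proof.* All slacks at the center $y^*$ of the ball are at least $\varepsilon$, so $p(y^*)\le n\log(1/\varepsilon)$. Take $h=y^*-y$ in (2.1). Then $d_i>-1$, hence $|d_i|\le d_i+2$ and

$$\sum_i d_i=-\nabla p(y)^Th\le0.1\|d\|\le0.1\sum_i(d_i+2).$$

It follows that $p(y)-p(y^*)=\sum_i\log(1+d_i)\le\sum_i d_i\le2n/9$. □

**The cut associated with a pair.** A tilde marks quantities that refer to $\tilde\Omega$. Let $y\in\operatorname{int}\Omega$ and $\mu>0$, and suppose that the cut is placed at the level $K=a^Ty+\mu$. The new slack at $y$ is then $\mu$, so $\nabla\tilde p(y)=g(y,\mu)$ and $\tilde H(y)\succeq H(y)$. Therefore

$$\tilde p(y)=p(y)-\log\mu=V(y,\mu),\qquad \tilde\delta(y)\le\delta(y,\mu). \tag{2.3}$$

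## 3. The algorithm for one cut

The following is Algorithm 6.1 of [7], written in terms of $y$. It follows the path until $a^Ty+\mu$ reaches the prescribed level $K$.

ALGORITHM 3.1. *Recentering by short steps.*

> Data: $y^0\in\operatorname{int}\Omega$ with $\delta(y^0)\le0.1$, and a cut with $K\le a^Ty^0$.
>
> Initialization: $r=\|a\|_{y^0}^*$, $\ \mu^1=2.4\,r$, $\ k=1$.
>
> First step: with three Newton steps, obtain $y^1\in\operatorname{int}\Omega$ with $\delta(y^1,\mu^1)\le0.01$.
>
> WHILE $a^Ty^k+\mu^k>K$
>
> $\qquad$ Take $\mu^{k+1}\in(0,\mu^k)$ with $\delta(y^k,\mu^{k+1})=0.1$.
>
> $\qquad$ Set $y^{k+1}=y^k+h(y^k,\mu^{k+1})$ and $k=k+1$.
>
> END WHILE
>
> Interpolation: on the segment from $(y^{k-1},\mu^{k-1})$ to $(y^k,\mu^k)$, find the pair $(\tilde y,\tilde\mu)$ with $a^T\tilde y+\tilde\mu=K$. Return $\tilde y$.

Since Newton steps square the proximity, $\delta(y^k,\mu^k)\le0.01$ for all $k\ge1$. The value $\mu^{k+1}$ exists and is unique, because $\delta(y^k,\mu)$ is a convex function of $1/\mu$ that tends to infinity as $\mu\to0$.

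**The first step.** We show that this step can be carried out, and that its result is near $y^0$ however it is computed.

LEMMA 3.2. *Three Newton steps from $y^0$ with parameter $\mu^1$ reach a point $y^1$ with $\delta(y^1,\mu^1)\le0.01$. Every interior point $y^1$ with this property satisfies*

$$a^Ty^1+\mu^1>K,\qquad V(y^1,\mu^1)\ge p(y^0)-\log r-1,\qquad \|a\|_{y^1}^*\ge0.08\,\mu^1.$$

*Proof.* We have $\delta(y^0,\mu^1)\le0.1+1/2.4<0.52$ and $0.52^8<0.01$, which proves the first assertion.

Let $h=y^1-y^0$ and $\eta=\max\{\|h\|_{y^0},\|h\|_{y^1}\}$. Lemma 2.1(iii), applied from the endpoint that attains the maximum, gives

$$\frac{\eta^2}{1+\eta}\le\big(g(y^1,\mu^1)-g(y^0,\mu^1)\big)^Th\le(0.01+0.52)\,\eta.$$

Thus $\eta<1.2$. Duality of the norms, convexity of $p$ and Lemma 2.1(i) now yield, respectively,

$$a^Ty^1\ge a^Ty^0-1.2\,r,\qquad p(y^1)\ge p(y^0)-0.12,\qquad \|a\|_{y^1}^*\ge r/2.2.$$

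The three claims follow from $\mu^1=2.4\,r$, $K\le a^Ty^0$ and $\log2.4<0.88$. □

**Remark on the primal variables.** The algorithm in [7] also records vectors $x>0$ with $\sum_ix_ia_i=-a$. After the first step they have no influence on $y$ or $\mu$. The first step in [7] asks that the vector with components $w_i=1-x_is_i(y^1)/\mu^1$ have norm at most $0.01$. This implies our condition by (2.2), since $g(y^1,\mu^1)=\sum_iw_ia_i/s_i(y^1)$. Conversely, if the third Newton step above starts at $y$ and has relative slack changes $d$, then $x_i=\mu^1(1-d_i)/s_i(y)$ is such a vector, with $w_i=d_i^2$. Our analysis therefore covers the algorithm as stated in [7].

**The short steps.** Fix one pass of the loop, and abbreviate

$$y=y^k,\quad \mu=\mu^k,\quad \mu^+=\mu^{k+1}=(1-\theta)\mu,\quad g=g(y,\mu),\quad g^+=g(y,\mu^+),\quad h=h(y,\mu^+).$$

Then $0<\theta<1$, $\|g\|_y^*\le0.01$ and $\|g^+\|_y^*=\|h\|_y=0.1$. The pass traverses the segment

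$$y_\lambda=y+\lambda h,\qquad \mu_\lambda=(1-\lambda\theta)\mu,\qquad 0\le\lambda\le1.$$

The next lemma is the main estimate.

LEMMA 3.3. *For $\lambda\in[0,1]$, $\ V(y_\lambda,\mu_\lambda)\ge V(y,\mu)+\lambda/6$.*

*Proof.* Eliminating $a$ between $g$ and $g^+$ gives $\theta\nabla p(y)=g-(1-\theta)g^+$. Since $g^Th\ge-0.001$ and $(g^+)^Th=-0.01$, we obtain $\theta\nabla p(y)^Th\ge0.009-0.01\,\theta$. The function $\lambda\mapsto V(y_\lambda,\mu_\lambda)$ is convex, and its derivative at $0$ is

$$\nabla p(y)^Th+\theta\ \ge\ \frac{0.009}{\theta}+\theta-0.01\ \ge\ 2\sqrt{0.009}-0.01\ >\ \frac16.\qquad\square$$

To justify the interpolation, we check that the whole segment stays near the path.

LEMMA 3.4. *For $\lambda\in[0,1]$, $\ \delta(y_\lambda,\mu_\lambda)\le0.1$.*

*Proof.* From $g^+-g=\theta a/\mu^+$ we get

$$0.09\le\theta\,\|a\|_y^*/\mu^+\le0.11.$$

By the left inequality and Lemma 2.1(i), every pass ends with $\|a\|_{y+h}^*\ge0.081\,\mu^+$. Together with Lemma 3.2, this shows that every pass begins with $\|a\|_y^*\ge0.08\,\mu$. The right inequality then gives $0.08\,\theta\le0.11(1-\theta)$, so $\theta<0.6$.

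Let $\tau=\lambda\mu^+/\mu_\lambda$. Then $g(y,\mu_\lambda)=(1-\tau)g+\tau g^+$ and $(1-\theta)\lambda\le\tau\le\lambda$. Since $H(y)h=-g^+$, Lemma 2.1(ii) gives

$$g(y_\lambda,\mu_\lambda)=(1-\tau)g-(\lambda-\tau)g^++v,\qquad \|v\|_{y_\lambda}^*\le0.01.$$

By Lemma 2.1(i), $\delta(y_\lambda,\mu_\lambda)\le1.1\,(0.01+0.1\,\theta)+0.01<0.1$. □

**The cost of a cut.**

LEMMA 3.5. *If $\tilde\Omega$ contains a ball of radius $\varepsilon>0$, then Algorithm 3.1 stops after a finite number $q\ge4$ of Newton steps. Its output satisfies $\tilde\delta(\tilde y)\le0.1$ and*

$$\tilde p(\tilde y)\ge p(y^0)-\log r+\frac q6-\frac53. \tag{3.1}$$

*Proof.* By Lemma 3.2 the loop is entered. As long as $a^Ty^k+\mu^k>K$, the polytope cut at the level $a^Ty^k+\mu^k$ contains $\tilde\Omega$. Applying (2.3) and Lemma 2.2 to this polytope gives $V(y^k,\mu^k)\le(n+1)(\log(1/\varepsilon)+2/9)$. Each pass increases $V$ by at least $1/6$, so the loop ends.

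On the last segment, $a^Ty+\mu$ goes from a value above $K$ to a value at most $K$. Hence $(\tilde y,\tilde\mu)$ exists. By (2.3) and Lemma 3.4, $\tilde\delta(\tilde y)\le0.1$ and $\tilde p(\tilde y)=V(\tilde y,\tilde\mu)$. This pair is reached from $(y^1,\mu^1)$ through $q-4$ full segments and part of one more. Lemma 3.3 gives $V(\tilde y,\tilde\mu)\ge V(y^1,\mu^1)+(q-4)/6$, and Lemma 3.2 then gives (3.1). □

## 4. Complexity of the convex feasibility problem

Let $\Omega^*\subset[0,1]^m$ be a convex set that contains a ball of radius $\varepsilon>0$. Necessarily $\varepsilon\le1/2$.

The cutting plane method starts from $\Omega_0=[0,1]^m$ and its center $z^0=(1/2,\dots,1/2)$. For $j=1,2,\dots$, it stops if $z^{j-1}\in\Omega^*$. Otherwise the oracle returns a unit vector $u_j$ and a level $K_j\le u_j^Tz^{j-1}$ such that

$$\Omega^*\subset\Omega_j=\{y\in\Omega_{j-1}\mid u_j^Ty\le K_j\}.$$

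The cut may have any depth. Algorithm 3.1, started at $z^{j-1}$, then computes $z^j$ in $q_j$ Newton steps. By Lemma 3.5 and induction, each $z^j$ has proximity at most $0.1$ to the analytic center of $\Omega_j$, so the method is well defined.

Denote by $p_j$ and $H_j$ the barrier of $\Omega_j$ and its Hessian. The value of $r$ for the $j$th cut is

$$r_j=\big(u_j^TH_{j-1}(z^{j-1})^{-1}u_j\big)^{1/2}.$$

We bound these numbers by the determinant argument of [9, 4].

LEMMA 4.1. *After any $N$ cuts,*

$$\sum_{j=1}^Nr_j^2\le\frac98\,m^2\log\Big(1+\frac N{8m^2}\Big).$$

*Proof.* The box constraints contribute at least $8I$ to the Hessian, because $t^{-2}+(1-t)^{-2}\ge8$ for $0<t<1$. At any point $y$ of the box, the slack of the $i$th cut is at most $u_i^T(z^{i-1}-y)\le\sqrt m$. Hence

$$H_j(z^j)\succeq B_j:=8I+\frac1m\sum_{i=1}^ju_iu_i^T.$$

In particular $r_j^2\le1/8$. Since $\log(1+t)\ge8t/9$ for $0\le t\le1/8$,

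$$\log\frac{\det B_j}{\det B_{j-1}}=\log\Big(1+\frac{u_j^TB_{j-1}^{-1}u_j}m\Big)\ge\log\Big(1+\frac{r_j^2}m\Big)\ge\frac{8r_j^2}{9m}.$$

Sum over $j$, and use $\det B_0=8^m$ and $\det B_N\le(\operatorname{tr}B_N/m)^m=(8+N/m^2)^m$. □

The theorem now follows by adding the inequalities (3.1).

THEOREM 4.2. *Let $\Omega^*\subset[0,1]^m$ be a convex set that contains a ball of radius $\varepsilon>0$. The cutting plane method with Algorithm 3.1 finds a point of $\Omega^*$. The number $N$ of cuts and the total number $T$ of Newton steps satisfy*

$$4N\le T\le12\,m\log\frac1\varepsilon+75\,\frac{m^2}{\varepsilon^2}\log\Big(1+\frac N{8m^2}\Big), \tag{4.1}$$

*and consequently*

$$4N\le T\le530\,\frac{m^2}{\varepsilon^2}\log\frac1\varepsilon. \tag{4.2}$$

*In particular, $N=O^*(m^2/\varepsilon^2)$ and $T=O(m^2\varepsilon^{-2}\log(1/\varepsilon))$.*

*Proof.* Consider the first $N$ cuts of a run, which need not have ended, and let $T=q_1+\dots+q_N\ge4N$. Summing (3.1), and applying Lemma 2.2 to $\Omega_N$, we get

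$$p_0(z^0)+\frac T6-\sum_{j=1}^N\Big(\frac53+\log r_j\Big)\le p_N(z^N)\le(2m+N)\Big(\log\frac1\varepsilon+\frac29\Big).$$

Here $p_0(z^0)=2m\log2>4m/9$ and $5/3+2/9<2$. Also $2+\log t\le11t^2$ for all $t>0$, because $\log(22t^2)\le22t^2-1$ and $\log22>3$. Therefore

$$\frac T6\le2m\log\frac1\varepsilon+\sum_{j=1}^N\Big(2+\log\frac{r_j}\varepsilon\Big)\le2m\log\frac1\varepsilon+\frac{11}{\varepsilon^2}\sum_{j=1}^Nr_j^2,$$

and Lemma 4.1 gives (4.1).

Set $\nu=N/(8m^2)$. If $\nu\ge1$, then (4.1), together with $\log(1+\nu)\le\sqrt\nu$ and $2\log(1/\varepsilon)\le\varepsilon^{-2}$, yields $32\nu\le81\,\varepsilon^{-2}\sqrt\nu$. So in all cases $\nu\le7\varepsilon^{-4}$, and $1+\nu\le8\varepsilon^{-4}\le\varepsilon^{-7}$. Substituting this in (4.1), and using $12m\le3m^2/\varepsilon^2$, we obtain (4.2).

Since (4.2) holds for every initial part of the run, the method stops, and it stops only at a point of $\Omega^*$. □

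**Remark.** The logarithm in the bound on $N$ is not a loss with respect to [7]. The number of cuts is bounded there by quoting [4], whose estimate contains the logarithm of Lemma 4.1 and absorbs it into $O^*$. Theorem 4.2 thus contains both assertions of [7, Theorem 6.4].
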